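# Viscosity approximation with arbitrary memory and unbounded delays for common zeros of accretive operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a viscosity method with a Meir-Keeler contraction in which each iterate is a convex combination of resolvent values computed at any earlier steps. The space is reflexive and strictly convex with a uniformly Gâteaux differentiable norm, and the accretive operators satisfy a range condition and have a common zero. The family is finite, or countable with uniformly summable weights. The resolvent parameters of each operator are bounded away from zero unless its domain is dense in the constraint set. For viscosity coefficients tending to zero, we prove strong convergence under two scalar conditions, with no bound on the delays. The first condition is necessary for convergence to the viscosity solution in all problems. The second is necessary if this is to hold for all coefficients satisfying the first. The result contains the theorem of Kim and Tuyen and yields a strongly convergent method in which finitely many operators are activated in any order, each infinitely often.

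**MSC:** 47H06; 47H09; 47H10; 47J25

**Keywords:** accretive operator; common zero; Meir-Keeler contraction; asynchronous iteration; mean value method

## 1 Introduction

Let $E$ be a smooth real Banach space. Its normalized duality mapping $j:E\to E^*$ is determined by $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. An operator $A:E\to2^E$, with domain $D(A)$ and range $R(A)$, is accretive when $\langle u-v,j(x-y)\rangle\ge0$ for $u\in Ax$ and $v\in Ay$. If a closed convex set $C$ satisfies

$$\overline{D(A)}\subset C\subset\bigcap_{r>0}R(I+rA),\tag{1.1}$$

then each resolvent $J_r^A=(I+rA)^{-1}$ is a nonexpansive self-mapping of $C$ with fixed point set $A^{-1}0$. We abbreviate $J^A_1$ to $J^A$.

The proximal point algorithm of Martinet [1] and Rockafellar [2] iterates these resolvents. Güler [3] showed that it can fail to converge in norm. A standard remedy is to mix the iterate with an anchor, as Halpern [4] did, or with its image under a contraction, as in Moudafi's viscosity method [5]. Suzuki [6] extended the latter to Meir-Keeler contractions. For several operators, Kim and Tuyen built on the work of Zegeye and Shahzad [7] to obtain the next theorem.

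**Theorem 1.1** [8] *Let $E$ be reflexive and strictly convex with a uniformly Gâteaux differentiable norm, and let $C$ be a closed convex set with the fixed point property for nonexpansive mappings. Let $A_1,\dots,A_N$ be accretive operators satisfying* (1.1) *with $S=\bigcap_iA_i^{-1}0\ne\emptyset$, and let $\phi$ be a Meir-Keeler contraction on $C$. For $z_0\in C$ and positive $a_0,\dots,a_N$ with sum $1$, put*

$$z_{n+1}=\Big(a_0I+\sum_{i=1}^Na_iJ^{A_i}\Big)\big(\alpha_n\phi z_n+(1-\alpha_n)z_n\big),\tag{1.2}$$

*where $\{\alpha_n\}\subset(0,1)$ satisfies*

(C1) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*

(C2) *$\sum_n|\alpha_n-\alpha_{n-1}|<\infty$ or $|\alpha_n-\alpha_{n-1}|/\alpha_n\to0$.*

*Then $z_n\to x^*$, where $x^*=Q\phi x^*$ and $Q$ is the sunny nonexpansive retraction of $C$ onto $S$.*

For Halpern's iteration of one fixed averaged mapping, (C2) is superfluous by results of Chidume and Chidume [9] and Suzuki [10]. The closest results we know for mappings that change with $n$ are those of Aoyama and Toyoda, including the following.

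**Theorem 1.2** [11, 12] *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm, and let $A$ be accretive with* (1.1) *and $A^{-1}0\neq\emptyset$. If $\{\alpha_n\}\subset(0,1]$ satisfies* (C1)*, $\inf_nr_n>0$ and $u,x_1\in C$, then $x_{n+1}=\alpha_nu+(1-\alpha_n)J^A_{r_n}x_n$ converges strongly to $Qu$, where $Q$ is the sunny nonexpansive retraction of $C$ onto $A^{-1}0$.*

The paper [12] also treats countable families and viscosity terms. Its general theorem concerns strongly nonexpansive sequences, and uniform convexity is used to place resolvents in that class.

All these methods evaluate the operators at the current iterate. The use of older information goes back to Mann's mean value process [13]. In Hilbert spaces, Combettes and Glaudin [14] recycle evaluations of bounded age, and Heaton and Censor [15] treat common fixed points with bounded delays. Hannah and Yin [16] allow unbounded delays in a randomized coordinate method. Without further assumptions on the operators, the convergence obtained in [14–16] is weak. Accelerated schemes with stale evaluations are studied in [17].

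In this paper we replace (1.2) by

$$y_n=\alpha_n\phi z_n+(1-\alpha_n)z_n,\qquad z_n=\sum_{k=0}^{n-1}\sum_{i}a^i_{n,k}J^{A_i}_{r^i_k}y_k+e_n,\tag{1.3}$$

where the $a^i_{n,k}$ are convex weights, the index $i=0$ represents the identity, and the errors $e_n$ are summable. This covers parallel and sequential steps, unbounded and out-of-order delays, means over the entire past, and computation on networks.

In the spaces of Theorem 1.1, and under the standing assumptions (W1)–(W3) of Section 3, we prove that two scalar conditions (D1) and (D2) give strong convergence (Theorem 3.2). Theorem 3.3 is the converse described in the abstract. We use neither uniform convexity, nor the fixed point property, nor any restriction on the variation of the parameters. We know of no earlier theorem of this scope for (1.3), even in a Hilbert space.

The usual proof first shows that the residuals $z_n-J^{A_i}z_n$ tend to zero. We replace that step by a maximum principle for regularized asymptotic centers (Proposition 3.1).

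## 2 Preliminaries

From now on, $E$ is a reflexive, strictly convex real Banach space with a uniformly Gâteaux differentiable norm, $C\subset E$ is nonempty, closed and convex, and $\mathbb N=\{0,1,\dots\}$. The mapping $j$ is norm-to-weak\* uniformly continuous on bounded sets, and for each $v\in E$,

$$\|x+tv\|^2=\|x\|^2+2t\langle v,j(x)\rangle+o(t)\quad(t\to0),\tag{2.1}$$

uniformly for $x$ in a bounded set. We use Alber's functional [18]

$$V(x,y)=\|x\|^2-2\langle x,j(y)\rangle+\|y\|^2.$$

It is nonnegative, and by strict convexity it vanishes only if $x=y$.

A mapping $\phi:C\to C$ is a Meir-Keeler contraction if to each $\varepsilon>0$ there corresponds $\delta>0$ such that $\|\phi x-\phi y\|<\varepsilon$ whenever $\|x-y\|<\varepsilon+\delta$. Such a mapping is nonexpansive and has exactly one fixed point [19].

**Lemma 2.1** [6] *If $\phi$ is a Meir-Keeler contraction on $C$ and $\varepsilon>0$, there is $\rho\in(0,1)$ such that $\|\phi x-\phi y\|\le\rho\|x-y\|$ whenever $\|x-y\|\ge\varepsilon$.*

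**Lemma 2.2** *Given $v\in E$, a bounded set $B$ and $\eta>0$, there is $K>0$ such that*

$$|\langle v,j(x)-j(y)\rangle|\le\eta+KV(x,y)\qquad(x,y\in B).$$

*Proof* By (2.1), uniformly for $x,y\in B$,

$$0\le V(x+tv,y)=V(x,y)+2t\langle v,j(x)-j(y)\rangle+o(t).$$

Take $t=\pm t_0$ with $t_0>0$ small, and put $K=1/(2t_0)$. □

The next lemma is known. Part (i) is a form of the theorems of Reich [20] and Takahashi and Ueda [21], whose asymptotic center argument we recall to show that no fixed point hypothesis is needed.

**Lemma 2.3** *Let $A$ be accretive, let* (1.1) *hold, and let $q\in A^{-1}0$ and $x\in C$. Write $J_r=J^A_r$ and $J_0=I$.*

(i) *The norm limit $J_\infty x=\lim_{r\to\infty}J_rx$ exists and lies in $A^{-1}0$.*

(ii) *For $0\le r\le\infty$, the mapping $J_r$ is nonexpansive on $C$, and*

$$\langle x-J_rx,j(J_rx-q)\rangle\ge0,\tag{2.2}$$

$$V(x-q,J_rx-q)\le\|x-q\|^2-\|J_rx-q\|^2.\tag{2.3}$$

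*For $0<r\le\infty$, its fixed point set is $A^{-1}0$.*

(iii) *The curve $r\mapsto J_rx$ is norm continuous on $(0,\infty]$, and on $[0,\infty]$ if $\overline{D(A)}=C$.*

*Proof* For finite $r$, (2.2) follows from accretivity, and (2.3) is a rearrangement of (2.2). We also have $\|y-J_ry\|\le r\|v\|$ for $v\in Ay$.

Let $r_n\to\infty$ and $x_n=J_{r_n}x$. This sequence is bounded, and $\|x_n-J_1x_n\|\le\|x-x_n\|/r_n\to0$. Fix a free ultrafilter $\omega$ and put $g(y)=\lim_{n\to\omega}\|x_n-y\|^2$. The minimizers of $g$ on $C$ form a nonempty closed convex set, which is invariant under $J_1$. Its unique point $c$ nearest to $q$ is therefore fixed by $J_1$. By (2.2), and by (2.1) together with the minimality of $c$,

$$g(c)\le\lim_{n\to\omega}\langle x-c,j(x_n-c)\rangle\le0.$$

So a subsequence of $\{x_n\}$ converges to $c\in A^{-1}0$. Any two limits $c,c'$ obtained in this way satisfy $\langle x-c,j(c-c')\rangle\ge0$ and $\langle x-c',j(c'-c)\rangle\ge0$, and addition gives $c=c'$. This proves (i). The case $r=\infty$ of (ii) follows by passing to the limit.

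The resolvent identity gives $\|J_rx-J_sx\|\le|1-s/r|\,\|x-J_rx\|$ for $r,s\in(0,\infty)$. Finally, $J_ry\to y$ as $r\to0$ for $y\in D(A)$, and hence for $y\in\overline{D(A)}$. This proves (iii). □

**Lemma 2.4** *Let $\{A_i\}$ be a finite or countable family of accretive operators satisfying* (1.1)*, with $S=\bigcap_iA_i^{-1}0\ne\emptyset$. There is a nonexpansive retraction $Q$ of $C$ onto $S$ such that*

$$\langle x-Qx,j(q-Qx)\rangle\le0\qquad(x\in C,\ q\in S).\tag{2.4}$$

*Proof* Put $T=\sum_i\lambda_iJ^{A_i}$, where the $\lambda_i$ are positive with sum $1$. If $Tx=x$ and $q\in S$, then $\|J^{A_i}x-q\|=\|x-q\|$ for all $i$, so $x\in S$ by (2.3). Thus the accretive operator $I-T$, with domain $C$, has zero set $S$. It satisfies (1.1) by the contraction principle. Take $Q=J^{I-T}_\infty$. □

Inequality (2.4) characterizes the sunny nonexpansive retraction onto $S$; see [22].

## 3 Main results

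Let $\Lambda=\{1,\dots,N\}$ or $\Lambda=\{1,2,\dots\}$. Let $A_i$, $i\in\Lambda$, be accretive operators satisfying (1.1), with $S=\bigcap_{i\in\Lambda}A_i^{-1}0\ne\emptyset$, and let $Q$ be given by Lemma 2.4. Put $\Lambda_0=\Lambda\cup\{0\}$ and let $A_0$ be the zero operator on $C$.

For $i\in\Lambda_0$ and $0\le k<n$ we are given $a^i_{n,k}\ge0$ and $r^i_k>0$. We write $a_{n,k}=\sum_{i\in\Lambda_0}a^i_{n,k}$ and $T^i_k=J^{A_i}_{r^i_k}$, and make three standing assumptions.

(W1) $\sum_{k<n}a_{n,k}=1$ for each $n\ge1$, and $\lim_na_{n,k}=0$ for each $k$.

(W2) $\lim_{m\to\infty}\sup_n\sum_{i>m}\sum_{k<n}a^i_{n,k}=0$. This is automatic for a finite family.

(W3) For each $i$, either $\inf_kr^i_k>0$ or $\overline{D(A_i)}=C$.

For a real sequence $\psi$ and for $i\in\Lambda$, define

$$(P\psi)_n=\sum_{k<n}a_{n,k}\psi_k,\qquad b^i_n=\sum_{k<n}a^i_{n,k}\min\{1,r^i_k\},$$

where empty sums are zero. By (W1), $\limsup_n(P\psi)_n\le\limsup_n\psi_n$ for bounded $\psi$. For $\{\alpha_n\}\subset[0,1)$, define numbers $\pi_n\in(0,1]$ by

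$$\pi_0=1,\qquad\pi_n=\sum_{k<n}a_{n,k}(1-\alpha_k)\pi_k\quad(n\ge1).\tag{3.1}$$

Our convergence conditions are the following.

(D1) $\alpha_n\to0$ and $\pi_n\to0$.

(D2) For each $i\in\Lambda$ there is $L\in\mathbb N$ with $\liminf_n\sum_{l=0}^L(P^lb^i)_n>0$.

The number $\pi_n$ is the weight that the starting point retains at step $n$. Condition (D2) asks that each operator contribute to $z_n$ within a bounded number of generations of dependence. A single generation may span arbitrarily many steps.

The next proposition is the central step. As in Maingé's method [23], the variational inequality is needed only at selected indices. Here they are the indices at which the distance to the target is almost maximal.

**Proposition 3.1** *Assume* (W1)–(W3) *and* (D2)*. Let $\{x_n\}\subset C$ be bounded, and suppose that $x_n-w_n\to0$, where*

$$w_n=\sum_{k<n}\sum_{i\in\Lambda_0}a^i_{n,k}T^i_kx_k.$$

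*Let $u\in C$, $p=Qu$ and $\sigma=\limsup_n\|x_n-p\|$. For each $\varepsilon>0$ there is $\delta>0$ such that, for all large $n$,*

$$\|x_n-p\|\ge\sigma-\delta\quad\Longrightarrow\quad\langle u-p,j(x_n-p)\rangle\le\varepsilon.$$

*Proof* After a translation we may assume $p=0$. Then every $T^i_k$ fixes $0$, and $\langle u,j(q)\rangle\le0$ for $q\in S$.

Let $\beta\mathbb N$ be the compact space of ultrafilters on $\mathbb N$, and let $\Omega=\beta\mathbb N\setminus\mathbb N$. We identify a bounded real sequence $\psi$ with the continuous function $\psi(\omega)=\lim_{n\to\omega}\psi_n$. For $\omega\in\Omega$, the Riesz representation theorem gives Radon measures $\mu^i_\omega$ on $\beta\mathbb N$ with

$$\int\psi\,d\mu^i_\omega=\lim_{n\to\omega}\sum_{k<n}a^i_{n,k}\psi_k.\tag{3.2}$$

Formula (3.2) remains true, with a norm limit, for norm continuous $\psi:\beta\mathbb N\to E$, because such a function is a uniform limit of locally constant ones. By (W1) and (W2), $\mu_\omega=\sum_i\mu^i_\omega$ is a probability measure concentrated on $\Omega$, and

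$$(P\psi)(\omega)=\int\psi\,d\mu_\omega.\tag{3.3}$$

Call a closed set $X\subset\Omega$ *invariant* if $\mu_\omega(X)=1$ for every $\omega\in X$.

Put $s_n=\|x_n\|^2$ and $h_n=\langle u,j(x_n)\rangle$. Suppose the assertion fails for some $\varepsilon>0$. Then the compact set

$$X=\{\omega\in\Omega:s(\omega)=\sigma^2,\ h(\omega)\ge\varepsilon\}$$

is nonempty.

*Step 1. The set $X$ is invariant.* By (2.3) and the definitions of $V$ and $w_n$,

$$0\le\sum_{k,i}a^i_{n,k}\big[V(x_k,T^i_kx_k)+V(T^i_kx_k,w_n)\big]\le(Ps)_n-\|w_n\|^2.$$

Along $\omega\in X$, the right side tends to $\int s\,d\mu_\omega-\sigma^2$. Since $s\le\sigma^2$ on $\Omega$, this limit is zero, and $s=\sigma^2$ holds $\mu_\omega$-almost everywhere. Applying Lemma 2.2 to both terms in the bracket gives

$$\lim_{n\to\omega}\sum_{k<n}a_{n,k}\,|h_k-\langle u,j(w_n)\rangle|=0.$$

Also $\langle u,j(w_n)\rangle\to h(\omega)$ along $\omega$, because $x_n-w_n\to0$. Hence $h=h(\omega)$ holds $\mu_\omega$-almost everywhere, and $\mu_\omega(X)=1$.

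*Step 2. Choice of a center.* By the uniform continuity property of $j$, we can fix $\lambda>0$ so large that

$$|\langle u-y,j(x_n-y)\rangle-h_n|\le\varepsilon/2\quad\text{for all }n\text{ whenever }\lambda\|y\|^2\le\sigma^2.\tag{3.4}$$

For $\omega\in\beta\mathbb N$ and $y\in C$, put

$$g_\omega(y)=\lim_{n\to\omega}\|x_n-y\|^2,\qquad G_\omega(y)=g_\omega(y)+\lambda\|y\|^2,\qquad m(\omega)=\inf_{y\in C}G_\omega(y).$$

The function $g_\omega(y)^{1/2}$ is continuous in $\omega$ and $1$-Lipschitz in $y$. Each $G_\omega$ is continuous, coercive and strictly convex, so it has a unique minimizer on $C$.

As an infimum of continuous functions, $m$ is upper semicontinuous. It therefore attains its maximum $m^*$ over $X$ at some $\omega_0$. Let $c$ minimize $G_{\omega_0}$. Then

$$\lambda\|c\|^2\le G_{\omega_0}(0)=\sigma^2.\tag{3.5}$$

The set

$$Y=\{\omega\in X:G_\omega(c)=m^*\le G_\omega(y)\text{ for all }y\in C\}$$

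is closed and contains $\omega_0$.

*Step 3. A comparison inequality.* Fix $\omega\in Y$. Let $\nu$ be the probability measure on $\beta\mathbb N\times\Lambda_0$ whose $i$th slice is $\mu^i_\omega$. By Step 1, it is concentrated on $X\times\Lambda_0$.

For $\xi\in\beta\mathbb N$, let $r^i(\xi)=\lim_{k\to\xi}r^i_k\in[0,\infty]$ and $T^i_\xi=J^{A_i}_{r^i(\xi)}$. By (W3) and Lemma 2.3, $T^i_\xi y$ is norm continuous in $\xi$ and nonexpansive in $y$. Let $\mathcal K$ be the closed convex set of $C$-valued elements of the Bochner space $L^2(\nu;E)$. For $f\in\mathcal K$, define

$$(\mathcal Tf)(\xi,i)=T^i_\xi f(\xi,i),\qquad\bar f=\int\mathcal Tf\,d\nu\in C.$$

We claim that

$$g_\omega(\bar f)\le\int g_\xi(f(\xi,i))\,d\nu(\xi,i).\tag{3.6}$$

Suppose first that $f$ is locally constant and vanishes for all but finitely many $i$. Convexity and nonexpansiveness give

$$\Big\|w_n-\sum_{k,i}a^i_{n,k}T^i_kf(k,i)\Big\|^2\le\sum_{k,i}a^i_{n,k}\|x_k-f(k,i)\|^2.$$

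Along $\omega$, the sum on the left tends to $\bar f$ in norm by the vector form of (3.2). The right side tends to the integral in (3.6) by (3.2) and (W2). Since $x_n-w_n\to0$, (3.6) follows for these $f$.

Such functions are dense in $\mathcal K$, because the measures are regular, $\beta\mathbb N$ has a base of clopen sets, and $0\in C$. Both sides of (3.6) are continuous on $\mathcal K$, so the claim holds.

*Step 4. The set $Y$ is invariant, and $c\in S$.* Keep $\omega$ and $\nu$ as in Step 3. The functional

$$\Phi(f)=\int G_\xi(f(\xi,i))\,d\nu(\xi,i)$$

is convex, continuous and coercive on $\mathcal K$. Since $E$ is reflexive, so is $L^2(\nu;E)$ [24, Section IV.1]. Hence $\Phi$ has a minimizer $f\in\mathcal K$.

For $\eta>0$, the open sets $\{\xi:G_\xi(y)<m^*+\eta\}$, $y\in C$, cover $X$. A finite subcover yields a simple function in $\mathcal K$ at which $\Phi\le m^*+\eta$. Thus $\Phi(f)\le m^*$. Using $\omega\in Y$, (3.6) and Jensen's inequality, we obtain

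$$m^*\le G_\omega(\bar f)\le\int g_\xi(f)\,d\nu+\lambda\|\bar f\|^2\le\int g_\xi(f)\,d\nu+\lambda\int\|\mathcal Tf\|^2d\nu\le\Phi(f)\le m^*.$$

So equality holds throughout. The first equality gives $\bar f=c$. The third gives

$$\int V(\mathcal Tf,\bar f)\,d\nu=\int\|\mathcal Tf\|^2d\nu-\|\bar f\|^2=0,$$

so $\mathcal Tf=c$ almost everywhere. The fourth gives $\|\mathcal Tf\|=\|f\|$ almost everywhere, and then $f=\mathcal Tf$ by (2.3). Consequently,

$$f(\xi,i)=c=T^i_\xi c\qquad\text{for }\nu\text{-almost every }(\xi,i).\tag{3.7}$$

In particular, the constant function $c$ minimizes $\Phi$. For each $y\in C$, the open set $\{\xi:G_\xi(y)<G_\xi(c)\}$ must then be $\mu_\omega$-null, since otherwise changing $c$ to $y$ on it would decrease $\Phi$. This set therefore misses the support of $\mu_\omega$.

The support is contained in $X$, so on it we have $G_\xi(c)=m(\xi)\le m^*$. The continuous function $\xi\mapsto G_\xi(c)$ has integral $m^*$, so it equals $m^*$ on the support. Hence the support lies in $Y$. As $\omega\in Y$ was arbitrary, $Y$ is invariant.

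Suppose now that $c\notin A_i^{-1}0$ for some $i\in\Lambda$. By Lemma 2.3(ii), $T^i_\xi c=c$ is possible only when $r^i(\xi)=0$. Then (3.7) gives

$$b^i(\omega)=\int\min\{1,r^i(\xi)\}\,d\mu^i_\omega(\xi)=0\qquad(\omega\in Y).$$

By invariance and (3.3), $P^lb^i$ vanishes on $Y$ for every $l$. This contradicts (D2), so $c\in S$.

*Step 5. Conclusion.* Differentiate $G_{\omega_0}$ at its minimizer $c$ in the direction $u-c$, using (2.1). Since $c\in S$, we get

$$\lim_{n\to\omega_0}\langle u-c,j(x_n-c)\rangle\le\lambda\langle u-c,j(c)\rangle=\lambda\big(\langle u,j(c)\rangle-\|c\|^2\big)\le0.$$

By (3.4) and (3.5), $h(\omega_0)\le\varepsilon/2$. This contradicts $\omega_0\in X$. □

We can now prove the main theorem.

**Theorem 3.2** *Let $E$ be a reflexive, strictly convex Banach space with a uniformly Gâteaux differentiable norm, and let $C\subset E$ be closed and convex. Let $A_i$, $i\in\Lambda$, be accretive operators satisfying* (1.1) *with $S\ne\emptyset$, and let $\phi$ be a Meir-Keeler contraction on $C$. Let $\{\alpha_n\}\subset[0,1)$, and assume* (W1)–(W3)*,* (D1) *and* (D2)*. Then every sequence $\{z_n\}\subset C$ satisfying* (1.3) *with $\sum_n\|e_n\|<\infty$ converges strongly to the unique point $x^*\in S$ with $x^*=Q\phi x^*$.*

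*Proof* The mapping $Q\phi$ is a Meir-Keeler contraction, so $x^*$ exists and is unique. Translate so that $x^*=0$, and put $u=\phi0$. Then $Qu=0$.

By Lemma 2.1, there is $\rho_0<1$ with $\|\phi z\|\le\rho_0\|z\|+1+\|u\|$ on $C$. Induction gives

$$\max\{\|z_n\|,\|y_n\|\}\le\max\Big\{\|z_0\|,\frac{1+\|u\|}{1-\rho_0}\Big\}+\sum_{l=1}^n\|e_l\|.$$

Hence $y_n-z_n\to0$. By (W1),

$$\Big\|z_n-\sum_{k,i}a^i_{n,k}T^i_kz_k\Big\|\le\sum_{k<n}a_{n,k}\|y_k-z_k\|+\|e_n\|\to0,$$

so Proposition 3.1 applies to $\{z_n\}$.

Suppose that $\sigma=\limsup_n\|z_n\|>0$. Let $\rho$ correspond to $\varepsilon=\sigma/2$ in Lemma 2.1, and put $\gamma=(1-\rho)\sigma/2$. For indices with $\|z_n\|\ge\sigma/2$, (2.1) gives

$$\begin{aligned}\|y_n\|&\le(1-\alpha_n)\Big\|z_n+\frac{\alpha_n}{1-\alpha_n}u\Big\|+\alpha_n\rho\|z_n\|\\&\le\|z_n\|+\alpha_n\Big(-\gamma+\frac{\langle u,j(z_n)\rangle}{\|z_n\|}+o(1)\Big).\end{aligned}$$

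By Proposition 3.1 with $\varepsilon=\gamma\sigma/8$, there is $\delta\in(0,\gamma/4)$ such that, for all large $n$,

$$\|z_n\|\ge\sigma-2\delta\quad\Longrightarrow\quad\|y_n\|\le\|z_n\|-\alpha_n\gamma/2.\tag{3.8}$$

Put $d(x)=\max\{0,\|x\|-\sigma+\delta\}$, so that $\limsup_nd(z_n)=\delta$. We claim that for all large $n$,

$$d(y_n)\le(1-\alpha_n)d(z_n).\tag{3.9}$$

If $\|z_n\|\ge\sigma-2\delta$, this follows from (3.8), because eventually $d(z_n)\le2\delta<\gamma/2$. Otherwise $d(y_n)=0$ for large $n$, because $y_n-z_n\to0$.

The function $d$ is convex and $1$-Lipschitz, and $d(T^i_kx)\le d(x)$. Therefore

$$d(z_n)\le\sum_{k<n}a_{n,k}d(y_k)+\|e_n\|.\tag{3.10}$$

Choose $n_0\ge1$ such that (3.9) holds for $n\ge n_0$ and $\sum_{l\ge n_0}\|e_l\|<\delta$. Since $(1-\alpha_k)\pi_k>0$, there is $B>0$ with $d(y_k)\le B(1-\alpha_k)\pi_k$ for $k<n_0$. Induction using (3.1), (3.9) and (3.10) yields

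$$d(z_n)\le B\pi_n+\sum_{l=n_0}^n\|e_l\|\qquad(n\ge n_0).$$

As $\pi_n\to0$, we obtain $\limsup_nd(z_n)<\delta$, a contradiction. Hence $\sigma=0$. □

The converse requires only linear examples.

**Theorem 3.3** *Let $C=E\ne\{0\}$ and $e_n=0$. Let the weights satisfy* (W1) *and* (W2)*, and let $r^i_k>0$ be arbitrary.*

(i) *If $\{\alpha_n\}\subset[0,1)$ and $\pi_n\not\to0$, there are operators $A_i\in\{0,I\}$, a constant mapping $\phi$ and a point $z_0$ such that $\{z_n\}$ does not converge weakly to $x^*$.*

(ii) *If* (D2) *fails, the same conclusion holds for some $\{\alpha_n\}\subset(0,1)$ satisfying* (D1)*.*

*Proof* (i) Take all $A_i=0$, $\phi=0$ and $z_0\ne0$. Then $x^*=0$ and $z_n=\pi_nz_0$.

(ii) Let (D2) fail for the index $i$. Choose $n_2<n_3<\cdots$ such that

$$\sum_{l=0}^L(P^lb^i)_{n_L}\le1/L.$$

Let $L(k)$ be the least $L\ge2$ with $k\le n_L$. Proposition 3.4(i) below provides a sequence $\{\hat\alpha_k\}\subset(0,1)$ satisfying (D1). Put $\alpha_k=\max\{\hat\alpha_k,1/L(k)\}$. Increasing the coefficients can only decrease $\pi_n$, so $\{\alpha_k\}$ satisfies (D1). Moreover, $\alpha_k\ge1/L$ for $k\le n_L$.

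Take $A_i=I$, all other operators zero, $\phi\equiv u\ne0$ and $z_0=u$. Then $S=\{0\}$ and $z_n=(1-v_n)u$, where $v_0=0$ and $0\le v_n\le1$. Since $J^{A_i}_r=(1+r)^{-1}I$ and $r/(1+r)\le\min\{1,r\}$,

$$v_n\le b^i_n+(1-1/L)(Pv)_n\qquad(0\le n\le n_L).$$

Iterating $L$ times gives $v_{n_L}\le1/L+(1-1/L)^L$. Hence $\limsup_Lv_{n_L}\le e^{-1}$, and $\{z_n\}$ does not tend weakly to $0$. □

The next proposition shows that (D1) can always be met, by a rule that needs no advance knowledge of the delays.

**Proposition 3.4** *Assume* (W1)*, and let $\{\alpha_n\}\subset[0,1)$.*

(i) *If $\alpha_n=\pi_n/2$ for $n\ge1$, with $\pi_n$ computed successively from* (3.1)*, then* (D1) *holds.*

(ii) *Suppose that $a_{n,k}=0$ whenever $n-k>d_k$, where $\{d_k\}\subset[1,\infty)$ is nondecreasing. If $\alpha_n\downarrow0$ and $\sum_n\alpha_n/d_n=\infty$, then* (D1) *holds.*

(iii) *If $a_{n,k}=1/n$ for $k<n$, then $\pi_n\to0$ if and only if $\sum_n\alpha_n/(n+1)=\infty$.*

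*Proof* (i) The function $t-t^2/2$ increases on $[0,1]$. Hence $\ell=\limsup_n\pi_n$ satisfies $\ell\le\ell-\ell^2/2$, so $\ell=0$.

(ii) If $a_{n,k}>0$, then $\sum_{l=k}^{n-1}\alpha_l/d_l\le\alpha_k$. Induction in (3.1) gives $\pi_n\le\exp(-\sum_{l<n}\alpha_l/d_l)$.

(iii) In this case (3.1) reduces to $\pi_{n+1}=\big(1-\alpha_n/(n+1)\big)\pi_n$. □

**Corollary 3.5** *Let $E$, $C$, $A_1,\dots,A_N$ and $\phi$ be as in Theorem* 3.2*. Let $a_0\ge0$ and $a_1,\dots,a_N>0$ have sum $1$. Let $0\le\tau_i(n)\le n$ be integers with $\tau_i(n)\to\infty$ for each $i$. Starting from $z_0\in C$ and $\pi_0=1$, define*

$$\begin{cases}y_n=\alpha_n\phi z_n+(1-\alpha_n)z_n,\\[2pt] z_{n+1}=a_0y_{\tau_0(n)}+\sum_{i=1}^Na_iJ^{A_i}y_{\tau_i(n)},\\[2pt] \pi_{n+1}=\sum_{i=0}^Na_i(1-\alpha_{\tau_i(n)})\pi_{\tau_i(n)},\end{cases}$$

*where $\alpha_n\in[0,1)$. If $\alpha_n\to0$ and $\pi_n\to0$, then $z_n\to x^*$. In particular, the choice $\alpha_n=\pi_n/2$ gives strong convergence for all such delays.*

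*Proof* Take $r^i_k=1$ and $a^i_{n+1,\tau_i(n)}=a_i$, with all other weights zero. Then (W1)–(W3) hold, and $b^i_n=a_i$ for $n\ge1$, so (D2) holds with $L=0$. Apply Theorem 3.2 and Proposition 3.4(i). □

**Remark 3.6** For $\tau_i(n)=n$, this iteration is (1.2) and $\pi_n=\prod_{k<n}(1-\alpha_k)$, so (D1) is exactly (C1). Thus Corollary 3.5 contains Theorem 1.1, without (C2) or the fixed point property. With memory, (C1) and (C2) together no longer suffice: take $\alpha_n=1/(n+2)$ in Proposition 3.4(iii) and apply Theorem 3.3(i).

**Remark 3.7** By Theorems 3.2 and 3.3, (D2) characterizes the schemes that converge to $x^*$ for all problems covered by the standing assumptions and *all* coefficients satisfying (D1). We do not claim that (D2) is necessary for each individual sequence $\{\alpha_n\}$.

## 4 Applications

Our first application is to convex minimization with an unrestricted order of activation. Unrestricted products of three orthogonal projections can already diverge in norm [25]. The method below recycles old evaluations, as in [14], but allows arbitrary gaps between activations. We write $\operatorname{prox}_fy$ for the minimizer of $f+\frac12\|\cdot-y\|^2$.

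**Theorem 4.1** *Let $f_1,\dots,f_N$ be proper lower semicontinuous convex functions on a Hilbert space $H$ whose set $S$ of common minimizers is nonempty. Let $\phi$ be a Meir-Keeler contraction on $H$. Let $I_n\subset\{1,\dots,N\}$, where $I_0=\{1,\dots,N\}$ and each index belongs to infinitely many $I_n$. Starting from $z_0\in H$ and $\alpha_0=1/2$, put*

$$(t_{i,n},\theta_{i,n})=\begin{cases}\big(\operatorname{prox}_{f_i}(\alpha_n\phi z_n+(1-\alpha_n)z_n),\ \alpha_n(1-\alpha_n)\big),&i\in I_n,\\(t_{i,n-1},\theta_{i,n-1}),&i\notin I_n,\end{cases}$$

$$z_{n+1}=\frac1N\sum_{i=1}^Nt_{i,n},\qquad\alpha_{n+1}=\frac1N\sum_{i=1}^N\theta_{i,n}.$$

*Then $\{z_n\}$ converges strongly to the unique $x^*\in S$ that is the metric projection of $\phi x^*$ onto $S$.*

*Proof* Each $A_i=\partial f_i$ is maximal monotone with $J^{A_i}=\operatorname{prox}_{f_i}$, and (2.4) shows that $Q$ is the metric projection onto $S$. Apply Corollary 3.5 with $C=H$, $a_0=0$, $\tau_0(n)=n$ and, for $i\ge1$, $a_i=1/N$ and $\tau_i(n)=\max\{k\le n:i\in I_k\}$. The recursion for $\alpha_n$ is the rule $\alpha_n=\pi_n/2$. □

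Our second application concerns a directed network in which agent $i$ knows only $A_i$ and $\phi$, and messages may arrive late and out of order.

**Theorem 4.2** *Let $E$, $C$, $A_1,\dots,A_N$ and $\phi$ be as in Theorem* 3.2*. Let $(w_{il}(t))$, $t\in\mathbb N$, be row-stochastic $N\times N$ matrices such that $(\inf_tw_{il}(t))$ is irreducible. Let $0\le\tau_{il}(t)\le t$ be integers tending to infinity with $t$. Starting from $x_i(0)\in C$ and $\alpha_i(0)=1/2$, let agent $i$ transmit*

$$v_i(t)=J^{A_i}\big(\alpha_i(t)\phi x_i(t)+(1-\alpha_i(t))x_i(t)\big),\qquad\theta_i(t)=\alpha_i(t)(1-\alpha_i(t)),$$

*and update*

$$x_i(t+1)=\sum_{l=1}^Nw_{il}(t)v_l(\tau_{il}(t)),\qquad\alpha_i(t+1)=\sum_{l=1}^Nw_{il}(t)\theta_l(\tau_{il}(t)).$$

*Then $x_i(t)\to x^*=Q\phi x^*$ strongly for every $i$.*

*Proof* Put $z_{Nt+i}=x_i(t)$ and $\alpha_{Nt+i}=\alpha_i(t)$. Choose any $z_0\in C$ and set $\alpha_0=0$. For $1\le n\le N$, let $a^0_{n,0}=1$ and $e_n=z_n-z_0$. For $n=N(t+1)+i$, let $e_n=0$ and

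$$a^l_{n,\,N\tau_{il}(t)+l}=w_{il}(t)\qquad(1\le l\le N).$$

Let all other weights be zero and all resolvent parameters be $1$. Then (1.3) and (W1)–(W3) hold. Also $\alpha_n=\pi_n/2$ for $n\ge1$, so (D1) follows from Proposition 3.4(i).

Let $w$ be the least positive entry of $(\inf_tw_{il}(t))$. By irreducibility, any index $i$ is joined to any index $l$ by a chain of $m$ positive entries, with $1\le m\le N$. Following this chain gives $(P^{m-1}b^l)_{Nt+i}\ge w^N$ for all large $t$. Thus (D2) holds with $L=N-1$, and Theorem 3.2 applies. □
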